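# Self-Concordant Multiobjective Descent Has No Dimension-Free Superlinear Rate

Claude

*Autonomous unpublished manuscript*

## Abstract

Newton's method for multiobjective optimization is affine invariant, but its quadratic convergence theorem is not. We show that the affine invariant theorem of scalar optimization has no dimension-free multiobjective counterpart, for this or any other descent method.

Suppose that each of $m$ objectives in $n$ variables is self-concordant and has Newton decrement at most $\delta\le 1/200$ at the starting point. We seek an $\varepsilon$-Pareto point that is no worse than the starting point in any objective. An oracle call returns the derivatives of all objectives at one point of their common domain. When $m$ and $n$ are unrestricted, the best accuracy that can be guaranteed after $k$ calls lies between $(c\delta)^{2k+2}$ and $(35\delta)^{2k+2}$, where $c>0$ is an absolute constant. The lower bound holds for randomized methods and for smooth objectives defined on the whole space.

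We also determine the complexity for all $m$ and $n$, with bounded domains allowed. For fixed $\delta$ it is $\Theta(\log\min\{m,n,1/\varepsilon\}+\log\log(1/\varepsilon))$.

**Keywords:** Multiobjective optimization, Pareto points, Newton's method, self-concordance, oracle complexity.

## 1 Introduction

A descent method for multiobjective optimization looks for a Pareto point that is at least as good as a given starting point in every criterion. Fliege, Graña Drummond and Svaiter [5] introduced a Newton method for this task and proved a semi-local theorem of Kantorovich type. Their convergence rate is quadratic, with a constant governed by $L/a$. Here $L$ is a Lipschitz constant of the Hessians and $a$ is a lower bound on their eigenvalues. The number $m$ of objectives and the number $n$ of variables do not appear, so the theory looks the same as in the scalar case.

The convergence criteria of [5] were sharpened by means of majorizing functions in [13]. The method has also been extended to nonconvex [7] and composite [4] problems. These analyses measure all objectives in one common norm, although the Newton step does not depend on a norm.

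For one objective, Nesterov and Nemirovskii [10] removed this discrepancy. If a self-concordant function has small Newton decrement $\delta$ at the starting point, then $k$ Newton steps give accuracy $(2\delta)^{2^{k+1}}$, regardless of dimension and conditioning. One would like to improve [5] in the same way.

The known lower bounds do not say whether this is possible. Those for multiobjective first-order methods in [11] are obtained by lifting scalar problems, and the sharpness example for a regularized Newton method in [15] reduces to a scalar iteration. For local second-order minimization, the scalar lower bound is only of order $\log\log(1/\varepsilon)$ [9, 2].

We prove that the improvement is impossible, even if the starting point lies in the region of quadratic convergence of *every* objective. Our lower bounds apply to all methods that evaluate the objectives at common points and return a point no worse than the starting point. The methods may be randomized, use higher derivatives, and make nonmonotone steps. Uniformly in $m$ and $n$, the optimal rate is linear, with ratio of order $\delta^2$. For given $m$ and $n$, with bounded domains allowed, the linear phase lasts for about $\log\min\{m,n\}/\log(1/\delta)$ calls. A descent algorithm attains both bounds.

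Our proof uses the classical device of a chain whose links are revealed one at a time [9, 14, 3]. Here, however, no single objective can contain a long chain, since each is minimized at a quadratic rate. We instead hide the chain in a tree of objectives, and let the requirement that no objective may deteriorate carry it from one multiplier to the next.

Section 2 fixes the notation and the model. Section 3 constructs the hard problems, and Section 4 contains two auxiliary results. The lower bounds are proved in Section 5 and matched in Section 6.

## 2 Notation

Inequalities between vectors are componentwise, and inequalities between symmetric matrices refer to the semidefinite order. The Euclidean norm is $|\cdot|$. The letters $c$ and $C$ denote positive absolute constants. Throughout, $0<\delta\le1/200$.

A $C^3$ function $f$ on an open convex set is called *self-concordant* if its Hessians are positive definite, it tends to $+\infty$ at every boundary point, and
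$$|D^3f(x)[h,h,h]|\le 2\,(h^T\nabla^2f(x)h)^{3/2}$$
for all $x$ and $h$.

Let $F=(F_1,\dots,F_m)$ have self-concordant components, and let $U\subset\mathbb R^n$ be the intersection of their domains. The starting point is $x_0=0\in U$. Put
$$H_j=\nabla^2F_j(0),\qquad \|h\|_j=(h^TH_jh)^{1/2},\qquad \|h\|_j^*=(h^TH_j^{-1}h)^{1/2}.$$
The class $\mathcal F(m,n,\delta)$ consists of those $F$ whose Newton decrements satisfy
$$\|\nabla F_j(0)\|_j^*\le\delta,\qquad j=1,\dots,m.$$
For $\lambda\in\mathbb R^m_+$ we write $F_\lambda=\sum_j\lambda_jF_j$ and $H_\lambda=\sum_j\lambda_jH_j$.

The direction search program of [5] has optimal value
$$\theta(x)=\min_s\max_j\ \nabla F_j(x)^Ts+\tfrac12s^T\nabla^2F_j(x)s\ \le 0.$$
This value vanishes exactly at Pareto points. Its dual form [5, (16)] is
$$|\theta(x)|=\frac12\min_{\lambda\ge0,\ \sum\lambda_j=1}\nabla F_\lambda(x)^T[\nabla^2F_\lambda(x)]^{-1}\nabla F_\lambda(x).\tag{1}$$

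Let $D=\{x\in U:F(x)\le F(0)\}$. We call $x$ an *$\varepsilon$-solution* if
$$x\in D\quad\text{and}\quad\theta(x)\ge-\varepsilon.$$
Every descent method satisfies the first condition; without it one could simply minimize $F_1$. The second condition is the stopping test of [5]. Lemma 5 shows that on $D$, $|\theta|$ agrees up to a factor of two with the largest possible simultaneous improvement of the objectives.

An *oracle call* at $x\in U$ returns the values and all existing derivatives of $F_1,\dots,F_m$ at $x$. A call at $x\notin U$ reports only that $x\notin U$. A *method* chooses its calls adaptively, possibly at random, and then returns a point. Let $\mathcal T(m,n,\delta,\varepsilon)$ be the least number of calls with which some method returns an $\varepsilon$-solution with probability at least $1/2$ for every $F\in\mathcal F(m,n,\delta)$.

Lower bounds persist when $m$ or $n$ is increased. Indeed, we may repeat objectives, and we may introduce new variables $x'$ and add $|x'|^2/2$ to every objective. By (1), an $\varepsilon$-solution of the enlarged problem projects to one of the original problem.

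## 3 The Hard Problems

The objectives will be the nodes of a tree with a hidden path. Each objective has preferred values for certain variables. When these values are nearly attained, an objective on the path pulls a variable of its successor farther than the successor can tolerate. At a solution, the successor must therefore have a sufficiently large multiplier. Its own preferred values are then nearly attained, and the process repeats. A finite geometry prevents a method from testing many candidates for the successor at once.

### Constants and profiles

Fix a $C^\infty$ function $\psi:\mathbb R\to[0,1]$ that equals $1$ on $(-\infty,1/16]$ and $0$ on $[1/4,\infty)$. For a vector $\xi$ with last coordinate $\xi_{\rm last}$, let
$$\Phi(\xi)=\psi(|\xi|^2)\,\xi_{\rm last}.$$
By the chain rule, the derivatives of $\Phi$ of orders $0$ to $3$ are bounded in operator norm by a constant $C_0\ge1$ independent of the dimension. Put
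$$\alpha=\frac\delta2,\qquad\Gamma=2000,\qquad\mu_0=\frac1{4\Gamma^2},\qquad\mu=\Big(\frac{\alpha}{100\,\Gamma C_0}\Big)^2.$$
Note that $\mu\le\min\{\mu_0,\alpha^2\}$.

The construction has two versions, which differ in a convex profile $g$. In the *entire version*, $g(t)=t/2$. In the *barrier version*, $g$ is defined on $[0,R^2)$ for an absolute constant $R$, and tends to $+\infty$ at $R^2$. In both versions:

- $g(t)=t/2$ for $t\le1$;
- in every dimension, $f(z)=g(|z|^2)$ satisfies $\nabla^2f\ge I$ and $|D^3f[h,h,h]|\le(h^T\nabla^2f\,h)^{3/2}$.

To obtain the barrier profile, take a smooth convex $g_1$ on $[0,1)$ with $g_1(t)=t/2$ for $t\le1/4$ and $g_1'(t)=1/(1-t)$ for $t\ge1/2$. The Hessian of $f_1(z)=g_1(|z|^2)$ is at least $I$. The ratio $|D^3f_1[h,h,h]|/(h^T\nabla^2f_1h)^{3/2}$ is at most $2$ for $|z|^2\ge1/2$, where $f_1$ is the logarithmic barrier of the ball plus a constant. Elsewhere the ratio is bounded by compactness, independently of the dimension, since $z$ and $h$ lie in a plane. Let $R\ge2$ bound the ratio and set $g(t)=R^2g_1(t/R^2)$.

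### Variables and objectives

Fix an integer $K\ge1$ and a prime
$$P\ge\max\{2\cdot10^6,\,8R\}/\mu.\tag{2}$$
Let $\mathcal A=\mathbb Z_P^3$ be the affine space with $N=P^3$ points. Each line has $P$ points, each point lies on $r=P^2+P+1$ lines, and two distinct points lie on exactly one line. There are $Nr/P$ lines.

We use $\mathcal A$ as an alphabet. The length of a word $w$ is $|w|$, and its prefix of length $k$ is $w^k$. We write $w\succeq v$ if $v$ is a prefix of $w$, possibly $w$ itself.

The variable $z$ has one block $z_a$ for every word $a$ with $0\le|a|<K$. This block consists of a scalar $u_{ai}$ for each $i\in\mathcal A$ and a vector $y_{a,L}\in\mathbb R^L$ for each line $L$. Denote the unit coordinate vectors of $\mathbb R^L$ by $e_{L,i}$, $i\in L$.

There is one objective for each word $v=ai$ with $1\le|v|\le K$. Thus there are at most $N^{K+2}$ objectives and at most $N^{K+2}$ variables. Define
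$$Y_v=(y_{a,L})_{L\ni i},\qquad b_v=r^{-1/2}(e_{L,i})_{L\ni i},$$
so that $|b_v|=1$. Define also
$$\|z\|_v^2=u_v^2+|Y_v|^2+\sum_{w\succeq v}\mu^{|w|-|v|+1}|z_w|^2+\mu_0\sum_w\mu^{|w|}|z_w|^2,\tag{3}$$
where $w$ runs over words of length less than $K$.

For a word $\sigma$ with $1\le|\sigma|\le K$, the problem $F^\sigma$ has the components
$$F_v^\sigma(z)=g(\|z\|_v^2)-\alpha(u_v+b_v^TY_v)-\Gamma\alpha\mu_0\,u_{\sigma^1}-h_v(z).\tag{4}$$
Here $h_v=0$ unless $v=\sigma^k$ with $1\le k<|\sigma|$, in which case
$$h_v(z)=\Gamma\alpha^2\sqrt\mu\;\Phi\Big(\frac{Y_v-\alpha b_v}{\alpha},\ \frac{\sqrt\mu\,u_{\sigma^{k+1}}}{\alpha}\Big).\tag{5}$$
The domain $U$ does not depend on $\sigma$. It is the whole space in the entire version, and $\{z:\|z\|_v<R\text{ for all }v\}$ in the barrier version.

Call $v$ *active* at $z$ if $|Y_v-\alpha b_v|\le\alpha/2$. This notion does not depend on $\sigma$ either. If $v$ is not active at $z$, then $h_v$ vanishes near $z$.

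**Lemma 1.** *Each $F_v^\sigma$ is $C^\infty$ and self-concordant. Its Hessian at $0$ induces the norm (3), and its Newton decrement at $0$ is at most $\delta$.*

*Proof.* For $v=\sigma^k$ as in (5), we have $|Y_v|^2+\mu u_{\sigma^{k+1}}^2\le\|z\|_v^2$. Hence, with respect to $\|\cdot\|_v$,
$$\|D^ph_v\|\le\Gamma C_0\sqrt\mu\,\alpha^{2-p}=\frac{\alpha^{3-p}}{100},\qquad p=0,1,2,3.\tag{6}$$
By the properties of $g$, the self-concordance inequality holds with constant $1.01/0.99^{3/2}<2$. The behavior at the boundary is inherited from $g$.

No word is active at $0$, so $h_v$ vanishes near $0$. This gives the Hessian. The two linear terms in (4) have dual norms at most $\sqrt2\alpha$ and $\Gamma\alpha\sqrt{\mu_0}=\alpha/2$. The sum of these bounds is less than $\delta$. $\square$

The next lemma says that few words are active at any one point.

**Lemma 2.** *Let $z\in U$, let $a$ be a word, and let $1\le p\le K-|a|$. Among the $N^p$ extensions of $a$ by $p$ letters, the fraction that is active at $z$ is*

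1. *at most $2/P$ in both versions;*
2. *at most $16^{-p}$ in the barrier version.*

*Proof.* Fix a word $w$ with $|w|<K$. Say that $i$ *wins* a line $L\ni i$ if
$$|y_{w,L}-\alpha r^{-1/2}e_{L,i}|^2<\alpha^2/(2r).$$
By the triangle inequality, each line has at most one winner. If $wi$ is active, the left-hand sides for the $r$ lines through $i$ sum to at most $\alpha^2/4$, so $i$ wins at least $r/2$ lines. Since there are $Nr/P$ lines, at most $2N/P$ children of $w$ are active. This proves item 1.

If $v=wi$ is active, then $b_v^TY_v\ge\alpha/2$. For different $i$, these unit functionals involve disjoint coordinates of $z_w$. So $w$ has at most $4|z_w|^2/\alpha^2$ active children. In the barrier version, (3) gives
$$\mu^p\sum_{w\succeq a,\ |w|=|a|+p-1}|z_w|^2<R^2.$$
For empty $a$, this follows from the last sum in (3) and $\mu\le\mu_0$. The fraction in question is therefore at most
$$\frac{4R^2}{\alpha^2(\mu N)^p}\le\Big(\frac{4R^2}{\mu^2N}\Big)^p\le16^{-p},$$
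where we used $\mu\le\alpha^2$ and (2). $\square$

The following lemma is the core of the argument: every solution exposes the end of the path.

**Lemma 3.** *Let $|\sigma|=K$ and*
$$\varepsilon_K=\frac{\alpha^2\mu_0\mu^{K-1}}{3\cdot10^4}.$$
*In both versions, $\sigma$ is active at every $\varepsilon_K$-solution $z$ of $F^\sigma$.*

*Proof.* Since $F_v^\sigma(z)\le F_v^\sigma(0)=0$ and $g(t)\ge t/2$, Lemma 1 and (6) give
$$\tfrac12\|z\|_v^2-2\alpha\|z\|_v-\alpha^3/100\le0.$$
Thus $\|z\|_v\le5\alpha$ for all $v$. In particular, $g(t)$ may be replaced by $t/2$ near $z$, and
$$|u_v|\le5\alpha,\qquad|z_a|\le5\alpha/\sqrt\mu\qquad\text{for all }v,a.\tag{7}$$

Let $\lambda$ attain the minimum in (1) at $z$, and put $\zeta=H_\lambda^{-1}\nabla F^\sigma_\lambda(z)$. By (6), $\nabla^2F^\sigma_\lambda(z)\le1.01H_\lambda$, and hence $\zeta^TH_\lambda\zeta\le3\varepsilon_K$. Since $H_\lambda\ge\mu_0\mu^{K-1}I$, we obtain
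$$|\zeta|\le\alpha/100.\tag{8}$$

The matrix $H_\lambda$ is diagonal. Define
$$S_\emptyset=\mu_0,\qquad S_{ai}=\mu(S_a+\lambda_{ai}).$$
The entry of $H_\lambda$ at $u_{aj}$ is $S_a+\lambda_{aj}$. Its entries at the coordinates of $y_{a,L}$ all equal $S_a+\sum_{j\in L}\lambda_{aj}$.

Put $\pi_0=\Gamma\alpha\mu_0$ and
$$\pi_k=\lambda_{\sigma^k}\,\frac{\partial h_{\sigma^k}}{\partial u_{\sigma^{k+1}}}(z),\qquad1\le k<K.$$
We prove by induction on $k=0,\dots,K-1$ that
$$\pi_k\ge\Gamma\alpha S_{\sigma^k}/2\tag{9}$$
and that $\sigma^{k+1}$ is active. Inequality (9) is clear for $k=0$. Assume it for some $k$, and write $a=\sigma^k$, $v=\sigma^{k+1}=ai$ and $S=S_a$.

*Step 1: the multiplier of $v$ is large.* The component of $\zeta$ at $u_v$ is
$$u_v-\frac{\alpha\lambda_v+\pi_k}{S+\lambda_v}.$$
By (7) and (8), $\pi_k\le6\alpha(S+\lambda_v)$. With (9) this gives $S+\lambda_v\ge\Gamma S/12$, so
$$\lambda_v\ge100\,S.\tag{10}$$

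*Step 2: few siblings have comparable multipliers.* For $j\ne i$, the component of $\zeta$ at $u_{aj}$ is $u_{aj}-\alpha\lambda_{aj}/(S+\lambda_{aj})$. By (7) and (8), the vector $(\lambda_{aj}/(S+\lambda_{aj}))_{j\ne i}$ has Euclidean norm at most $6/\sqrt\mu$.

For a line $L\ni i$, let
$$\Lambda_L=\sum_{j\in L\setminus\{i\}}\lambda_{aj},\qquad t_L=\frac{\Lambda_L}{\lambda_v+\Lambda_L}\in[0,1].$$
The sets $L\setminus\{i\}$ partition $\mathcal A\setminus\{i\}$. So (10) and the Cauchy–Schwarz inequality yield
$$\sum_{L\ni i}t_L^2\le\sum_{L\ni i}t_L\le\sum_{j\ne i}\frac{\lambda_{aj}}{S+\lambda_{aj}}\le6\sqrt{N/\mu}.\tag{11}$$

*Step 3: $v$ is active.* Let $\zeta_L$ and $\nabla_Lh_v$ be the parts of $\zeta$ and $\nabla h_v(z)$ that belong to $y_{a,L}$. Among the functions (5), only $h_v$ can depend on these coordinates. Therefore
$$y_{a,L}=\zeta_L+\frac{\alpha r^{-1/2}\sum_{j\in L}\lambda_{aj}e_{L,j}+\lambda_v\nabla_Lh_v}{S+\lambda_v+\Lambda_L}.$$
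Subtracting $\alpha r^{-1/2}e_{L,i}$ and using (10), we find
$$|y_{a,L}-\alpha r^{-1/2}e_{L,i}|\le\alpha r^{-1/2}\Big(\sqrt2\,t_L+\frac1{100}\Big)+|\zeta_L|+|\nabla_Lh_v|.$$
By (5), the gradient of $h_v$ with respect to $Y_v$ has Euclidean norm at most $\alpha^2/100$. Now take the Euclidean norm over the $r\ge P^2$ lines through $i$. From (8), (11) and (2) we get
$$|Y_v-\alpha b_v|\le\alpha\Big(\frac{12}{\sqrt{P\mu}}\Big)^{1/2}+\frac{3\alpha}{100}\le\frac\alpha5.$$
Thus $v$ is active.

*Step 4: the pull is passed on.* Suppose that $k+1<K$. By Step 3 and (7), the argument of $\Phi$ in $h_v(z)$ has squared norm at most $1/25+25\mu<1/16$. Hence $h_v=\Gamma\alpha\mu\,u_{\sigma^{k+2}}$ near $z$, and $\pi_{k+1}=\Gamma\alpha\mu\lambda_v$. By (10), $S_v\le2\mu\lambda_v$. This proves (9) for $k+1$. $\square$

## 4 Auxiliary Technical Results

The first result converts the properties just proved into a bound on the number of calls. We state it abstractly because it will also be used for a scalar family.

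**Lemma 4.** *Let $F^\sigma$ be problems with a common domain $U$, indexed by the words of lengths $1,\dots,K$ over a finite alphabet. Suppose that each $z\in U$ determines a set of active words, and that:*

(a) *if $|\sigma|=K$, $1\le\ell\le K$, and none of $\sigma^\ell,\dots,\sigma^K$ is active at $z$, then $F^\sigma=F^{\sigma^\ell}$ near $z$;*

(b) *at each $z$, at most a fraction $\varphi_p$ of the extensions of any word by $p\ge1$ letters is active;*

(c) *each $\sigma$ of length $K$ is active at every $\varepsilon$-solution of $F^\sigma$.*

*Let $\sigma$ be a uniformly random word of length $K$. A method making $T$ calls returns an $\varepsilon$-solution of $F^\sigma$ with probability at most $1/4$ in each of the following cases:*

1. *$\varphi_p=1/(8K^3)$ for all $p$, and $T\le K-1$;*
2. *$\varphi_p=16^{-p}$ for all $p$, and $T\le K/2$.*

*Proof.* By conditioning on its random choices, we may assume that the method is deterministic. Extend it arbitrarily to sequences of answers that cannot occur. Let $z_1,\dots,z_T$ be its calls and $z_{T+1}$ its output.

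Let $\kappa_t$ be the largest $k$ such that $\sigma^k$ is active at $z_t$. Put $\kappa_t=0$ if there is no such $k$ or if $z_t\notin U$. Define
$$M_0=0,\qquad M_t=1+\max\{M_{t-1},\kappa_t\}.$$
By (c), success implies that $M_\tau=K+1$ for some $\tau\le T+1$.

Fix integers $0=\ell_0<\dots<\ell_\tau=K+1$ with $\tau\le T+1$, and let $E$ be the event that $M_t=\ell_t$ for all $t\le\tau$. Put $p_t=\ell_t-\ell_{t-1}-1$.

Consider a simulated run in which call $t<\tau$ is answered using $F^{\sigma^{\ell_t}}$. Its $t$-th point $\tilde z_t$ depends only on $\sigma^{\ell_{t-1}}$. By (a) and induction, $\tilde z_t=z_t$ on $E$ for all $t\le\tau$.

If $p_t\ge1$, then $E$ implies that $\sigma^{\ell_t-1}$ is active at $\tilde z_t$. The latter event is determined by $\sigma^{\ell_t-1}$. By (b), its probability conditional on $\sigma^{\ell_{t-1}}$ is at most $\varphi_{p_t}$. With $\varphi_0=1$, it follows that
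$$\Pr(E)\le\prod_{t=1}^\tau\varphi_{p_t},\qquad\text{where}\quad\sum_{t=1}^\tau p_t=K+1-\tau\ge K-T.$$

In case 1, we have $\tau\le K$ and some $p_t$ is positive. Summing over all sequences gives at most
$$K\Big[\Big(1+\frac1{8K^2}\Big)^K-1\Big]\le\frac14.$$
In case 2, there are at most $2^K$ sequences, so the sum is at most $2^K16^{-\lceil K/2\rceil}\le1/4$. $\square$

For the upper bounds we use two standard facts [10, Theorem 2.1.1 and Appendix 1]. First, if $t=\|x\|_j<1$, then $x$ is in the domain of $F_j$ and
$$(1-t)^2H_j\le\nabla^2F_j(x)\le(1-t)^{-2}H_j.\tag{12}$$
Second, $D^3F_j(x)$ has norm at most $2$, as a trilinear form, in the norm induced by $\nabla^2F_j(x)$. On the set $W=\{x:\|x\|_j\le1/10\text{ for all }j\}\subset U$ we therefore have
$$\tfrac45H_j\le\nabla^2F_j(x)\le\tfrac54H_j,\qquad\|D^3F_j(x)\|_j\le3.\tag{13}$$

**Lemma 5.** *Let $F\in\mathcal F(m,n,\delta)$, $x\in D$ and $d=\min\{m,n\}$.*

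1. *We have $\|x\|_j\le5\delta/2$ for all $j$.*
2. *If $B_j\ge\frac45H_j$ and $\nabla F_j(x)^Ts+\frac12s^TB_js\le0$ for all $j$, then $\|s\|_j\le11\delta$ for all $j$, and $x+s\in W$.*
3. *The merit function $\omega(x)=\sup_{y\in U}\min_j(F_j(x)-F_j(y))$ of [12] satisfies $\frac12|\theta(x)|\le\omega(x)\le2|\theta(x)|$.*
4. *There is a vector $w$ in the unit simplex, determined by $H_1,\dots,H_m$, with $H_j\le dH_w$ for all $j$.*

*Proof.* On $W$ we have $F_j(y)-F_j(0)\ge-\delta\|y\|_j+\frac25\|y\|_j^2$. So item 1 holds on $D\cap W$, and $D$ does not meet the boundary of $W$. Since $D$ is convex and contains $0$, we get $D\subset W$.

By item 1 and (13), $\|\nabla F_j(x)\|_j^*\le33\delta/8$. The hypothesis of item 2 then gives $\frac25\|s\|_j\le33\delta/8$, which proves that item.

For item 3, let $q_j(s)=\nabla F_j(x)^Ts+\frac12s^T\nabla^2F_j(x)s$. The Hessians of $F_j$ at two points of $W$ are within a factor of $2$ of each other. If $s$ attains $\theta(x)$, item 2 applies, and
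$$F_j(x+s/2)-F_j(x)\le q_j(s)/2\le\theta(x)/2.$$
Conversely, only points $y\in D$ matter in the supremum, and these satisfy $F_j(y)-F_j(x)\ge2q_j((y-x)/2)$. Taking the maximum over $j$ completes the proof of item 3.

If $m\le n$, uniform weights prove item 4. Otherwise, following Kiefer and Wolfowitz [8], let $w$ maximize $\log\det H_w$ over the simplex. Optimality gives $\operatorname{tr}(H_w^{-1}H_j)\le n$, and hence $H_j\le nH_w$. $\square$

## 5 Lower Bounds

We can now prove the main result.

**Theorem 6.** *There are absolute constants $c,C>0$ such that the following statements hold for all $0<\delta\le1/200$.*

1. *Let $k\ge0$ and $m,n\ge((k+1)/\delta)^{C(k+1)}$. For every randomized method making at most $k$ calls, there is an $F\in\mathcal F(m,n,\delta)$, of class $C^\infty$ on all of $\mathbb R^n$, for which the method returns a $(c\delta)^{2k+2}$-solution with probability at most $1/4$.*
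2. *Let $K\ge1$ and $m,n\ge\delta^{-CK}$. Then $\mathcal T(m,n,\delta,(c\delta)^{2K})>K/2$.*

*Proof.* The numbers $\alpha^2$ and $\mu$ are absolute multiples of $\delta^2$. Hence $\varepsilon_K\ge(c\delta)^{2K}$ for a suitable $c$. By Lemma 1, the problems of Section 3 belong to our class. They satisfy assumption (a) of Lemma 4 by construction, and assumption (c) with $\varepsilon=\varepsilon_K$ by Lemma 3.

For item 1, take the entire version with $K=k+1$. Let $P$ be the least prime that satisfies (2) and $P\ge16K^3$. By item 1 of Lemma 2, case 1 of Lemma 4 applies. So the success probability is at most $1/4$ for some $\sigma$. Bertrand's postulate gives $N^{K+2}\le(K/\delta)^{CK}$, and we enlarge the problem as in Section 2.

For item 2, take the barrier version with the least prime satisfying (2). By item 2 of Lemma 2, case 2 of Lemma 4 applies. Now $N^{K+2}\le\delta^{-CK}$. $\square$

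The theorem covers the algorithm of [5], with each trial point of the line search counted as a call. It is consistent with the eventual quadratic convergence of that algorithm on each fixed problem. The constants in [5, Theorems 7 and 10] involve the smallest eigenvalue of the Hessians, which is exponentially small in $K$ here. In scalar optimization, self-concordance makes this eigenvalue irrelevant. Theorem 6 shows that with many objectives it does not.

The gap opens at the second call. For one objective, successive Newton steps give accuracies of order $\delta^4,\delta^8,\delta^{16},\dots$. With sufficiently many objectives and variables, no method guarantees better than $\delta^4,\delta^6,\delta^8,\dots$.

To determine the complexity completely, we also need the scalar $\log\log$ bound. It goes back to Nemirovsky and Yudin [9, Section 8.1.1]; see also [2]. We include a proof for our class and for randomized methods.

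**Lemma 7.** *There is an absolute constant $\beta>0$ such that $\mathcal T(1,1,\delta,(\beta\delta)^{2^{K+1}})>K/2$ for all $K\ge1$.*

*Proof.* Use the alphabet $\{1,\dots,16\}$. Put $\beta=1/(4800C_0)$, $\rho_0=\delta$ and $\rho_{k+1}=\beta\rho_k^2$. Define centers by $\bar x_\emptyset=0$ and $\bar x_{vi}=\bar x_v+3i\rho_{|v|+1}$.

Call $v$ active at $x$ if $|x-\bar x_v|\le\rho_{|v|}$. The intervals on which the children of $v$ are active are disjoint, and lie within distance $\rho_{|v|}/4$ of $\bar x_v$. So assumption (b) of Lemma 4 holds with $\varphi_p=16^{-p}$.

The functions
$$f^\sigma(x)=\frac{x^2}2-\sum_{k=0}^{|\sigma|-1}(\bar x_{\sigma^{k+1}}-\bar x_{\sigma^k})\,\rho_k\,\Phi\Big(\frac{x-\bar x_{\sigma^k}}{\rho_k}\Big)$$
satisfy (a). Each term of the sum is affine on the supports of all later terms, and its second and third derivatives are bounded by $48C_0\beta=1/100$. Thus $|(f^\sigma)''-1|$ and $|(f^\sigma)'''|$ are at most $1/100$. Moreover, $(f^\sigma)''(0)=1$ and $|(f^\sigma)'(0)|\le48\rho_1\le\delta$. Hence $f^\sigma\in\mathcal F(1,1,\delta)$.

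For $|\sigma|=K$, the slopes of the terms telescope at $\bar x_\sigma$, so that $(f^\sigma)'(\bar x_\sigma)=0$. It follows that $|\theta(x)|\ge|x-\bar x_\sigma|^2/4$. Therefore (c) holds with $\varepsilon=\rho_K^2/4\ge(\beta\delta)^{2^{K+1}}$, and case 2 of Lemma 4 applies. $\square$

## 6 Matching Upper Bounds

The following algorithm shows that Theorem 6 is sharp. Like the algorithm of [5], and like sequential quadratically constrained quadratic programming methods [6, 1], it solves one convex program with quadratic constraints per step. The multipliers of these programs are accumulated as weights.

#### Newton Algorithm with Accumulated Multipliers

1. (*Initialization*) Set $x_0=0$, $d=\min\{m,n\}$ and $\lambda^0=w$. The vector $w$ is that of Lemma 5, computed from the call at $x_0$.
2. (*Main loop*) For $k=0,1,\dots$:

   (a) Call the oracle at $x_k$. If $x_k$ is Pareto critical, stop.

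   (b) Put
   $$\eta_k=\big(\nabla F_{\lambda^k}(x_k)^TH_{\lambda^k}^{-1}\nabla F_{\lambda^k}(x_k)\big)^{1/2},\qquad\gamma_k=\min\{11\delta,\ \tfrac54\sqrt d\,\eta_k\},$$
   $$B_j=\nabla^2F_j(x_k)+\gamma_kH_j,\qquad Q_j(s)=\nabla F_j(x_k)^Ts+\tfrac12s^TB_js.$$

   (c) Find the solution $s$, and multipliers $\nu\ge0$, of
   $$\min\ \sum_j\lambda_j^kQ_j(s)\qquad\text{s.t.}\quad Q_j(s)\le0\quad(1\le j\le m).$$

   (d) (*Update*) Set $x_{k+1}=x_k+s$ and $\lambda^{k+1}=\lambda^k+\nu$.

At a noncritical point, a short common descent direction is a Slater point of the program in (c). So the multipliers exist.

**Theorem 8.** *Let $F\in\mathcal F(m,n,\delta)$. The iterates satisfy $F(x_{k+1})\le F(x_k)$ and*
$$|\theta(x_k)|\le\eta_k^2,\qquad\eta_0\le\delta,\qquad\eta_{k+1}\le\min\{35\delta,\ 4\sqrt d\,\eta_k\}\,\eta_k.$$
*In particular, $k$ calls suffice to find a $(35\delta)^{2k+2}$-solution.*

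*Proof.* For any vectors $v_j$ and any nonzero $\lambda\ge0$, the Cauchy–Schwarz inequality gives
$$\Big(\sum_j\lambda_jv_j\Big)^TH_\lambda^{-1}\Big(\sum_j\lambda_jv_j\Big)\le\sum_j\lambda_j(\|v_j\|_j^*)^2.\tag{14}$$
Hence $\eta_0\le\delta$.

Assume that $x_k\in D$ and write $\lambda=\lambda^k$. Since $\lambda\ge w$, we have $\sum_j\lambda_j\ge1$. Normalizing $\lambda$ in (1) and using (13), we get $|\theta(x_k)|\le\eta_k^2$.

The optimality conditions in (c) are
$$\sum_j(\lambda_j+\nu_j)(\nabla F_j(x_k)+B_js)=0,\qquad\nu_jQ_j(s)=0.\tag{15}$$
Multiplying the first by $s$ and using the second yields
$$\sum_j(\lambda_j+\tfrac12\nu_j)\,s^TB_js=-\nabla F_\lambda(x_k)^Ts.$$
Put $a=(\sum_j\lambda_j\|s\|_j^2)^{1/2}$ and $b=\sum_j\nu_j\|s\|_j^2$. Since $B_j\ge\frac45H_j$, we obtain $a^2+b/2\le\frac54\eta_ka$. Therefore
$$a^2+b\le\tfrac52\eta_ka-a^2\le(\tfrac54\eta_k)^2.\tag{16}$$

Item 4 of Lemma 5 and $\lambda\ge w$ give $\|s\|_j\le\sqrt d\,a$. Together with (16) and item 2 of that lemma, this shows that $\|s\|_j\le\gamma_k$ and $x_{k+1}\in W$. Taylor's formula and (13) now give
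$$F_j(x_{k+1})-F_j(x_k)\le Q_j(s)-\tfrac12\gamma_k\|s\|_j^2+\tfrac12\|s\|_j^3\le0.$$
Thus $x_{k+1}\in D$.

Similarly, $v_j=\nabla F_j(x_{k+1})-\nabla F_j(x_k)-B_js$ satisfies
$$\|v_j\|_j^*\le\tfrac32\|s\|_j^2+\gamma_k\|s\|_j\le\tfrac52\gamma_k\|s\|_j.$$
By (15), $\nabla F_{\lambda^{k+1}}(x_{k+1})=\sum_j\lambda_j^{k+1}v_j$. So (14) and (16) give $\eta_{k+1}\le\frac{25}8\gamma_k\eta_k$, which implies the stated recursion. $\square$

The linear rate does not require new Hessians. By (12), the Hessians of $F_j$ along all steps lie between $(1-27\delta)H_j$ and $(1+32\delta)H_j$. With $B_j=(1+32\delta)H_j$, the same proof gives descent, $\|v_j\|_j^*\le59\delta\|s\|_j$, and $\eta_{k+1}\le75\delta\,\eta_k$. Thus, for unrestricted $m$ and $n$, gradients and the Hessians at $x_0$ already attain the optimal ratio, up to an absolute factor.

**Corollary 9.** *Let $m,n\ge1$ and $0<\varepsilon\le\delta\le1/200$. Up to absolute constant factors,*
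$$1+\mathcal T(m,n,\delta,\varepsilon)\ \asymp\ 1+\frac{\log\min\{m,n,1/\varepsilon\}}{\log(1/\delta)}+\log\frac{\log(1/\varepsilon)}{\log(1/\delta)}.$$

*Proof.* Since $35\delta\le\delta^{1/4}$, Theorem 8 gives $\eta_k^2\le\delta^{2+k/2}$. This proves the upper bound if $1/\varepsilon\le d$.

Otherwise, let $k_1=\lceil2\log d/\log(1/\delta)\rceil$ and $t_k=4\sqrt d\,\eta_k$. Then $t_{k_1}\le4\delta\le\sqrt\delta$ and $t_{k+1}\le t_k^2$. Hence $\eta_{k_1+i}^2\le\delta^{2^i}$, and the upper bound follows.

For the lower bound, enlarge $C$ in Theorem 6 so that $\delta^C\le\min\{(c\delta)^2,\beta\delta\}$. Apply item 2 of Theorem 6 and Lemma 7, respectively, with
$$K=\Big\lfloor\frac{\log\min\{d,1/\varepsilon\}}{C\log(1/\delta)}\Big\rfloor\qquad\text{and}\qquad K=\Big\lfloor\log_2\frac{\log(1/\varepsilon)}{C\log(1/\delta)}\Big\rfloor-1.$$
If either value is less than $1$, the corresponding term is bounded by a constant. The larger of the two lower bounds is at least half their sum. $\square$

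Corollary 9 also gives the size of the region of uniform quadratic convergence. The scalar complexity is attained up to a constant factor, for all $\varepsilon\le\delta$, exactly when $\log d/\log(1/\delta)$ stays bounded. So the admissible Newton decrement must shrink like a negative power of $\min\{m,n\}$.

## 7 Conclusions

The dimension-free quadratic convergence theorem of [5] cannot be extended to objectives that are self-concordant, each in its own norm. This is not a defect of the direction search program or of the line search. In the oracle model of Section 2, every method that improves on its starting point faces a linear phase, and we have determined both its rate and its length up to absolute constants.

Two questions remain. First, the sharp dependence on $d=\min\{m,n\}$ in Corollary 9 uses objectives with bounded domains. For objectives defined on all of $\mathbb R^n$, fixed $\delta$ and large $d$, item 1 of Theorem 6 gives a lower bound of order
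$$\min\Big\{\frac{\log d}{\log\log d},\ \log\frac1\varepsilon\Big\},$$
which leaves a factor $\log\log d$ open. Second, our oracle evaluates all objectives at the same point, as the algorithm of [5] does. We do not know the complexity if one call may evaluate each objective at a different point.
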